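# A Short Proof of the Sample Complexity Bounds for Cancer Pathway Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Genes in the same cancer pathway are seldom mutated in the same tumor. This suggests looking for a pathway by selecting the $k$ genes, out of $n$, that most often carry exactly one mutation. Vandin, Raphael, and Upfal showed that order $k\log(n/k)$ samples are necessary and sufficient for this selection to succeed. The hard half of their theorem is the lower bound, which they prove by a second moment computation, for bounded $k$ and equal passenger mutation rates.

We replace that computation with a union bound over $k$ events: if the samples are cut into $k$ blocks, then for each block some passenger gene is mutated in that block and nowhere else. The proof takes a few lines, allows unequal rates, and gives a stronger conclusion. We also prove the upper bound directly, making explicit a hypothesis that the original argument needs. Finally, we extend the lower bound to unbounded $k$ and, for a common passenger rate and a fixed positive error rate, determine exactly when it holds.

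**Key words:** cancer pathways, mutual exclusivity, sample complexity, random set systems.

## 1. INTRODUCTION

A tumor genome contains a few mutations that drive the disease and many *passenger* mutations that do not. Telling them apart is difficult because different patients can have the same *pathway* disrupted through different genes. One useful signal is that mutations within a pathway tend to be *mutually exclusive* (Yeang et al., 2008). Several methods use this signal to discover pathways without prior knowledge of gene interactions (Miller et al., 2011; Vandin et al., 2012).

Since there are many candidate gene sets, a small cohort may display exclusivity by chance. How large must the cohort be? Vandin et al. (2016), henceforth VRU, answered this question in a probabilistic model with $n$ genes and a pathway of size $k$. With order $k\log(n/k)$ samples, the pathway is the set that most often has exactly one mutation (their Corollary 1). With $o(k\log(n/k))$ samples, some set of passenger genes reaches the pathway's expected count (their Theorem 6). Their proof of the second statement counts all such sets and bounds the variance of the count, which requires joint tail estimates for overlapping sets. We are not aware of another proof.

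Related covering problems for random 0-1 matrices, in which a sample may be covered more than once, have been studied through greedy algorithms (Arpino et al., 2023) and through a conditional second moment method (Lovig and Zadik, 2024). The construction closest to ours comes from learning theory. Littlestone (1988) bounded the Vapnik-Chervonenkis (VC) dimension of $k$-literal disjunctions from below by dividing the examples into $k$ blocks and letting one variable handle each block. VRU use the same device to compute the VC dimension of XOR functions. In both cases the examples are designed by hand, so the conclusion concerns worst-case inputs.

### 1.1. Contributions

Our main observation is that random passenger mutations already contain such a block structure. This reduces the lower bound to the coupon collector's union bound (section 2.3). Moments, binomial tails, and overlaps between gene sets play no role. The result is also stronger than the one proved by VRU:

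- the passenger set has exactly one mutation in *every* sample;
- the passenger rates may differ;
- the admissible number of samples is larger;
- the failure probability is $\exp(-n^{1-o(1)})$ rather than $O(n^{-1/2})$.

For the upper bound (section 2.2) we keep the plan of VRU, a gap in expectation followed by concentration, and obtain their gap from one standard identity. No VC theory is needed. Their argument uses a property of the subsets of the pathway that does not follow from the model. We state a weaker version of it as a hypothesis, and show that the upper bound is false if it is omitted.

VRU state their lower bound without restricting $k$, but assume $k=O(1)$ in the proof. In section 2.4, which is not needed for the main theorem, we treat unbounded $k$ by choosing the blocks greedily. We also show that the unrestricted statement is false, and identify the conditions it needs.

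## 2. METHODS AND ALGORITHMS

### 2.1. Model

We use the model of VRU. A set $\mathcal G$ of $n$ genes contains a pathway $\mathcal P$ of $k\le n/2$ genes, and the other genes are called *passengers*. A dataset consists of $m\ge1$ independent, identically distributed samples, in each of which:

1. gene $g\in\mathcal P$ is the only mutated gene of $\mathcal P$ with probability $f_g$, where $f=\sum_{g\in\mathcal P}f_g>1/2$;
2. passenger $g$ is mutated with probability $p_g<1/2$, independently of all other genes.

Put $f^*=\min_{g\in\mathcal P}f_g$ and $p^*=\min_{g\notin\mathcal P}p_g$. For $\mathcal C\subseteq\mathcal G$, let $h_{\mathcal C}(S)=1$ if exactly one gene of $\mathcal C$ is mutated in the sample $S$, and $h_{\mathcal C}(S)=0$ otherwise. This is the meaning of "XOR" in the model, lower bound, and integer program of VRU. Let $q(\mathcal C)=\Pr[h_{\mathcal C}(S)=1]$, so that $q(\mathcal P)=f$.

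The *score* of $\mathcal C$ is the number of samples with $h_{\mathcal C}(S)=1$. A *decoy* is a set of $k$ passengers with score at least $fm$, and it is *perfect* if its score is $m$.

Logarithms are natural, and "with high probability" means with probability tending to 1 as $n\to\infty$. We write $L=k\log n-k\log k$. Since $k\le n/2$,

$$\log n\le\log\binom nk\le L+k\le3L. \tag{1}$$

For the upper bound only, we assume that no part of the pathway does better than the whole: for some $\gamma\in[0,f-\frac12]$,

$$q(\mathcal A)\le f-\gamma\qquad\text{for all }\mathcal A\subsetneq\mathcal P. \tag{2}$$

VRU assume $f-f^*>1/2$ and use (2) with $\gamma=f^*$ in the proof of their Theorem 2. For us $\gamma=0$ is enough. The main theorem is the following.

**Theorem 1** (VRU, Corollary 1 and Theorem 6). *Let $f>1/2$ and $p^*>0$ be constants.*

*(a) If (2) holds, then $O(L)$ samples suffice for $\mathcal P$ to have, with high probability, a strictly larger score than every other set of $k$ genes.*

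*(b) If $k=O(1)$ and $m=o(L)$, then with high probability there is a decoy.*

### 2.2. Upper bound on the sample size

We use the inequality of Hoeffding (1963) in the following form: a sum of $m$ independent random variables with values in $[-1,1]$ and means at least $\varepsilon\ge0$ is nonpositive with probability at most $e^{-m\varepsilon^2/2}$.

**Theorem 2.** *Assume (2), and let $\varepsilon=\gamma+2p^*(f-\gamma-\frac12)$. With probability at least $1-\binom nk e^{-m\varepsilon^2/2}$, the pathway $\mathcal P$ has a strictly larger score than every other set of $k$ genes.*

**Proof.** Let $\mathcal C\ne\mathcal P$ have $k$ genes. Then $\mathcal A=\mathcal C\cap\mathcal P$ is a proper subset of $\mathcal P$, and $\mathcal B=\mathcal C\setminus\mathcal P$ is nonempty. Let $Y$ be $h_{\mathcal A}(S)$ plus the number of genes of $\mathcal B$ mutated in $S$. If $h_{\mathcal C}(S)=1$, then $Y=1$. By independence and (2),

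$$
\begin{aligned}
q(\mathcal C)\le\frac{1-\mathbf E[(-1)^Y]}2
&=\tfrac12+\left(q(\mathcal A)-\tfrac12\right)\prod_{g\in\mathcal B}(1-2p_g)\\
&\le\tfrac12+\left(f-\gamma-\tfrac12\right)(1-2p^*)=f-\varepsilon .
\end{aligned}
$$

Thus $h_{\mathcal P}(S)-h_{\mathcal C}(S)$ has mean at least $\varepsilon$. Apply Hoeffding's inequality to its sum over the samples, and take a union bound over $\mathcal C$. ■

Since $\varepsilon\ge(2f-1)p^*$, Theorem 1(a) follows from (1) on taking $m\ge4\varepsilon^{-2}\log\binom nk$, with failure probability at most $1/n$. For $\gamma=f^*$, these values of $\varepsilon$ and $m$ are exactly those of VRU. The product formula for the parity of independent bits is classical; see Gallager (1962).

Hypothesis (2) cannot be omitted. Suppose that two genes $a,a'$ are each mutated with probability $0.45$, never together, and that every other gene is mutated independently with probability $0.1$. For *any* third gene $b$, this is an instance of the model with $\mathcal P=\{a,a',b\}$, $f=0.82$, and $f^*=0.01$. The distribution of the data does not depend on $b$, so no number of samples identifies $\mathcal P$. More generally, if $q(\mathcal A)>f$ for some $\mathcal A\subsetneq\mathcal P$ and the passenger rates are small enough, then completing $\mathcal A$ with passengers gives a set of $k$ genes with a larger expected score than $\mathcal P$.

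### 2.3. Lower bound on the sample size

Let $\beta=\min_{g\notin\mathcal P}p_g(1-p_g)^{k-1}$. The next bound holds for all values of the parameters.

**Theorem 3.** *A perfect decoy exists with probability at least $1-k\exp\left(-(n-k)\beta^{\lceil m/k\rceil}\right)$.*

**Proof.** Let $b=\lceil m/k\rceil$. A perfect decoy remains perfect when samples are deleted, so we may assume $m=kb$. Divide the samples into $k$ blocks of size $b$. Say that a passenger *matches* a block if it is mutated in every sample of that block and in no other sample.

Passenger $g$ matches a given block with probability $p_g^{\,b}(1-p_g)^{(k-1)b}\ge\beta^b$, independently of the other passengers. Hence the probability that some block has no match is at most

$$k(1-\beta^b)^{n-k}\le k\exp\left(-(n-k)\beta^b\right).$$

If every block has a match, choose one for each block. These $k$ passengers are distinct, and exactly one of them is mutated in each sample. ■

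Under the assumptions of Theorem 1(b), $\beta\ge p^*2^{1-k}$ is bounded away from zero and $\lceil m/k\rceil=o(\log n)$. The failure probability is therefore at most $\exp(-n^{1-o(1)})$. This completes the proof of Theorem 1.

Both proofs also apply if XOR is read as parity in the definitions of $q$ and of the score. In that case $q(\mathcal P)\ge f$, the first displayed inequality in the proof of Theorem 2 is an equality, and the set found in Theorem 3 still has score $m$.

### 2.4. A greedy algorithm for pathways of unbounded size

When $k$ grows, a set of $k$ passengers with common rate $p$ has a non-negligible chance of exactly one mutation only if $kp=\Theta(1)$. In this range $\beta=\Theta(1/k)$, so fixing the blocks in advance costs a factor $\log k$ in the number of samples. We avoid this loss by letting the genes choose the blocks. The analysis adds up geometric waiting times, in the manner of the classical analysis of greedy algorithms on random graphs (Grimmett and McDiarmid, 1975).

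**Theorem 4.** *Suppose that $1/K\le kp_g\le K$ for every passenger $g$, and let $H$ be the sum of $1/u$ over the integers $u$ with $(1-f)m<u\le m$. The probability that there is no decoy is at most*

$$\frac{k}{n-k}\,(1+KH)\,e^{18Km/k}. \tag{3}$$

**Proof.** Examine the passengers one at a time until $k$ have been accepted. If the real passengers run out, continue with independent fictitious copies of one of them. Call a sample *free* if no accepted gene is mutated in it, and let $u$ be the current number of free samples. Set

$$t=\min\left\{u,\left\lceil 2\sqrt{mu}/k\right\rceil\right\}\ \text{ if }u>(1-f)m,\qquad t=0\ \text{ otherwise.}$$

Accept the gene under examination if it is mutated in exactly $t$ samples, all of them free.

While $u>(1-f)m$, each acceptance either makes $u=0$ or lowers $\sqrt u$ by at least $t/(2\sqrt u)\ge\sqrt m/k$. Hence $u\le(1-f)m$ after $k$ acceptances. No two accepted genes are mutated in the same sample, so their score is $m-u\ge fm$. They form a decoy unless more than $n-k$ genes were examined.

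The successive values of $u$ and $t$ are deterministic. Since $\binom ut\ge(u/t)^t$ and $1-p_g\ge e^{-2p_g}$, the conditional probability of accepting the next gene $g$ is

$$\binom ut p_g^{\,t}(1-p_g)^{m-t}\ge\frac{e^{-2Km/k}}{w},\qquad\text{where } w=\left(\frac{Kkt}{u}\right)^t,$$

with $w=1$ when $t=0$. The expected wait for this acceptance is therefore at most $we^{2Km/k}$.

If $t\ge2$, then $t\le4\sqrt{mu}/k$, and so $w\le e^{Kkt^2/u}\le e^{16Km/k}$. The steps with $t=1$ have distinct values of $u$ in $((1-f)m,m]$, so their values $w=Kk/u$ add up to at most $KkH$. The expected number of genes examined is thus at most $k(1+KH)e^{18Km/k}$, and Markov's inequality gives (3). ■

**Corollary 1.** *Suppose that $1/K\le kp_g\le K$ for every passenger $g$, with $K$ constant, and that $m=o(L)$. A decoy exists with high probability if $f<1$ is constant and $n/k\to\infty$. The same holds for every $f\le1$ if $k\le n/\log^2n$.*

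**Proof.** In (3) we have $k/(n-k)\le2k/n$ and $e^{18Km/k}=(n/k)^{o(1)}$. In the first case $H\le1/(1-f)$. In the second case $m\le L\le n$ for large $n$, so $H\le1+\log n\le1+\sqrt{n/k}$. ■

The first case includes constant $k$ and constant rates. The next result shows that, for a common passenger rate and constant $f<1$, it includes every case in which the lower bound stated by VRU is true.

**Theorem 5.** *Fix $f\in(\frac12,1)$. Let $k=k(n)$, and let all passengers have the same rate $p=p(n)\in(0,\frac12)$. Then a decoy exists with high probability for every $m=o(L)$ if and only if $kp=\Theta(1)$ and $n/k\to\infty$.*

**Proof.** Sufficiency is Corollary 1. If $kp$ is not $\Theta(1)$, pass to a subsequence along which

$$\alpha=kp(1-p)^{k-1}\le2kp\,e^{-kp}\to0 .$$

Take a union bound over the choice of $k$ passengers and of at least $m/2$ samples in which they have exactly one mutation. By (1), a decoy exists with probability at most

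$$\binom nk2^m\alpha^{m/2}\le e^{3L}(4\alpha)^{m/2}.$$

Since $L\to\infty$, the value $m=\lceil8L/\log(1/(4\alpha))\rceil$ is $o(L)$, and it makes this bound at most $e^{-L}\to0$.

If instead $kp=\Theta(1)$ but $n/k$ is bounded along a subsequence, then $np=O(1)$ along it. A single sample has no passenger mutation with probability at least $e^{-2np}$, so the statement fails for $m=1$. ■

## 3. RESULTS

We now compare the constants in the two proofs of the lower bound, for fixed $k$ and a common rate $p$, so that $\beta=p(1-p)^{k-1}$. The proof of VRU takes $m=cL$ with $c\le(1-f)\beta/(2f^2)$. Theorem 3 gives a perfect decoy with high probability for every constant $c<1/\log(1/\beta)$. The second range is always larger, because $f>1/2$ implies

$$\frac{(1-f)\beta}{2f^2}<\beta<\frac1{\log(1/\beta)}.$$

The table evaluates both limits for $f=0.95$.

| $k$ | $p$ | Limit on $c$ in VRU | Limit on $c$ from Theorem 3 |
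|---|---|---|---|
| 5 | 0.1 | 0.0018 | 0.37 |
| 10 | 0.01 | 0.00025 | 0.21 |

Theorem 3 can also be evaluated at finite $n$. For $n=20000$, $k=5$, and $p=0.1$, a dataset of 15 samples contains a perfect decoy with probability greater than $0.98$. This is far below the number of samples required by Theorem 2: the bounds in Theorem 1 match in order of growth, but not in their constants.

## 4. CONCLUSION

Both halves of the theorem of VRU follow from union bounds. The upper bound uses one over the $\binom nk$ candidate sets, and the lower bound uses one over $k$ blocks of samples. Choosing the blocks greedily extends the lower bound to pathways of unbounded size.

Two questions remain. For unbounded $k$ and rates of order $1/k$, the gap $\varepsilon$ in Theorem 2 may tend to zero, and we do not claim that the upper and lower bounds match there. It would also be useful to determine the sharp dependence of the sample complexity on $f$ and on the passenger rates, since these parameters matter greatly for cohorts of realistic size.
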